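\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, paralist, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\rs}{\rho^\star}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\myqed}{\hfill$\blacktriangle$}

\begin{document}

\title{Asymptotic Behavior of Optimal Binary Codes for Widely Separated Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the binary deletion channel in which any two deleted symbols
are separated by at least $d$ undeleted ones, with no other limit on the
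number of deletions.
As $d\to\infty$, its zero-error capacity is shown to be
$1+\log\nu_d+\OO(d^{-2}\log^2 d)$, where $\nu_d^{d+1}+\nu_d=1$.
The main term is the sphere-packing bound that Kova\v{c}evi\'c and
Vukobratovi\'c derived for bit flips obeying the same constraint.
It amounts to $\log d-\log\ln d+o(1)$ redundant bits per $d$ symbols,
which is less than is possible on the corresponding segmented deletion
channel.
For inputs with a minimum runlength $a\geqslant2$, the capacity is found
to within $\OO(d^{-3/2}\log^{3/2}d)$.
For both kinds of inputs we obtain the exact asymptotic size of optimal
codes of length $n$ when $d\sim\delta n$ and $1/t<\delta<1/(t-1)$.
This size contains the factor $t!$ that separates the upper and lower
bounds of the same authors for $t$ deletions.
Finally, for minimum-runlength inputs and infinitely many $n$, their upper
bound for two deletions is asymptotically attained under a separation of
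order $\log n$, although it is not attained without separation.
If the runlengths are also bounded from above, our bounds differ by a
constant factor per deletion.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} the clocks of a transmitter and a receiver run at
slightly different speeds, symbols are lost from time to time, but the
drift has to build up again after each loss.
Deletions of this kind may be numerous, yet they are far apart.
They are usually handled by cutting the codeword into segments and allowing
one deletion in each \cite{liu,abroshan,jiao,li}.
In this paper we work with the separation constraint itself, and we ask
how much redundancy it requires.

The question arises from two bounds of Kova\v{c}evi\'c and Vukobratovi\'c
\cite{kv}:
\begin{inparaenum}
\item[i)]
a packing bound for runlength-limited (RLL) codes correcting $t$
deletions, which exceeds the accompanying construction by a factor of at
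least $t!$, and
\item[ii)]
a sphere-packing bound for bit flips that are separated by at least $d$
correct symbols.
\end{inparaenum}
We impose the error constraint of the second on the channel of the first.
It turns out that, when the separation is large and there is no upper
limit on the runlengths, the packing argument leaves almost nothing to
improve, because there are codes that meet it.
The separation is essential to our results.
We do not close the gap in i) for unrestricted deletions, and we make no
claim about the bit-flip channel in ii).

Section~\ref{sec:free} contains the main result, the zero-error capacity
for unconstrained inputs up to an error of $\OO(d^{-2}\log^2d)$.
Its proof combines a version of the Varshamov--Tenengolts checksum whose
weights count RLL sequences with a weighted packing bound, which is
evaluated by means of a martingale.
In Section~\ref{sec:rll} we treat RLL inputs.
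In Section~\ref{sec:fixed} we turn to a fixed number of deletions and
study the leading constant in the size of optimal codes in two regimes:
\begin{inparaenum}
\item[1)]
a separation proportional to the block length, and
\item[2)]
two deletions with a logarithmic separation, along an infinite sequence of
block lengths.
\end{inparaenum}

\subsection*{Notation}

We write $\N=\{1,2,\ldots\}$ and $[n]=\{1,\ldots,n\}$.
Logarithms written $\log$ are to base $2$.
The Lambert function $W$ is the inverse of $w\mapsto we^w$ on
$[0,\infty)$; it satisfies $W(x)=\ln x-\ln\ln x+o(1)$ as $x\to\infty$.
A set of integers is \emph{$m$-sparse} if any two of its elements differ
by more than $m$.
The string obtained from $\x$ by deleting the positions in $E$ is
$\x\setminus E$.
Runs are always maximal.
The relation $a_n\lesssim b_n$ stands for $\limsup a_n/b_n\leqslant1$, and
$a_n\sim b_n$ for $a_n/b_n\to1$.
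Implied constants depend only on the set $L$ of allowed runlengths and, in
Section~\ref{sec:fixed}, on $t$ and $\delta$.

\section{Asymptotics of Codes for Sparse Deletions}
\label{sec:free}

For $L\subseteq\N$, let $\bs{S}_L(n)$ be the set of binary strings of
length $n$ all of whose runlengths lie in $L$, and let
$S_L(n)=|\bs{S}_L(n)|$.
The inputs of our channel are either \emph{unconstrained}, $L=\N$, or
\emph{RLL},
\begin{equation}
\label{eq:L}
  L=\{a,a+1,\ldots,b\},\qquad 2\leqslant a<b\leqslant\infty .
\end{equation}
As in \cite{kv}, we define $\lambda\in(0,1)$ and the typical number of
runs per symbol, $\rs$, by
\begin{equation}
  \sum_{\ell\in L}\lambda^\ell=1,\qquad
  \frac{1}{\rs}=\sum_{\ell\in L}\ell\lambda^\ell .
\end{equation}
For $L=\N$, both are equal to $1/2$.

Fix an integer $d\geqslant1$, the \emph{guard space}.
On input $\x\in\bs{S}_L(n)$ the channel delivers $\x\setminus E$, where
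$E$ is an arbitrary $d$-sparse subset of $[n]$.
If $L=\N$, entire runs may disappear.
A code corrects $d$-sparse deletions if no two of its codewords have a
common output.
Let $N_{L,d}(n)$ be the largest size of such a code, and let
\begin{equation}
  C_L(d)=\limsup_{n\to\infty}\frac1n\log N_{L,d}(n)
\end{equation}
be the zero-error capacity.
All our bounds on $C_L(d)$ hold for the lower limit as well.

Let $V_m(n)$ be the number of $m$-sparse subsets of $[n]$, with $V_m(n)=1$
for $n\leqslant0$.
Then
\begin{equation}
\label{eq:rec}
  V_m(n)=V_m(n-1)+V_m(n-m-1),\qquad n\geqslant1 .
\end{equation}
For $0<\theta\leqslant1$, let $\nu(m,\theta)$ be the root in $(0,1)$ of
\begin{equation}
\label{eq:nu}
  \nu+\theta\nu^{m+1}=1 ,
\end{equation}
and put $\nu_m=\nu(m,1)$.
Induction in \eqref{eq:rec} gives
\begin{equation}
\label{eq:V}
  V_m(n)\leqslant\nu_m^{-(n+m)},\qquad n\geqslant-m .
\end{equation}
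In this notation, the sphere-packing bound of \cite[Section III-B]{kv} for
an unlimited number of $d$-sparse bit flips is the rate $1+\log\nu_d$.

\begin{lemma}
\label{lem:nu}
Fix $\theta$.
If $m\to\infty$ and $m'=m+\OO(h)$ with $1\leqslant h=o(m)$, then
\begin{equation}
  -\ln\nu(m',\theta)=\frac{W(\theta m)}{m}
   +\OO\!\left(\frac{h\log m}{m^2}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
The number $\eta=-\ln\nu(m',\theta)$ satisfies
$e^\eta-1=\theta e^{-m'\eta}$.
Since $\eta\leqslant e^\eta-1\leqslant\eta e^\eta$, it lies between the
values of $x\mapsto W(\theta x)/x$ at $m'+1$ and at $m'$.
The derivative of this function is at most $W(\theta x)/x^2$ in absolute
value.
\end{IEEEproof}

\subsection{A Construction}

Our codes are defined by one congruence with monotone weights, like the
Varshamov--Tenengolts codes, whose deletion-correcting property was proved
by Levenshtein \cite{lev}.
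Recursively defined weights were introduced by Helberg and Ferreira
\cite{helberg} in order to correct a fixed number of arbitrary deletions.
Here the recursion is \eqref{eq:rec}, so the weights grow only as fast as
the number of error patterns.

\begin{proposition}
\label{prop:code}
For all integers $1\leqslant K\leqslant d$ and $n\geqslant1$,
\begin{equation}
\label{eq:code}
  N_{\N,d}(n)\geqslant\frac{S_{[K]}(n)}{V_{d-K}(n+1)}
  \geqslant\frac{2^n(1-2^{-K})^n}{V_{d-K}(n+1)} .
\end{equation}
\end{proposition}
\begin{IEEEproof}
Put $m=d-K$ and $g=m+2$.
Define $v_i=V_m(n+1-i)-1$ for $i\geqslant1$.
These weights are non-increasing and vanish for $i>n$.
By \eqref{eq:rec},
\begin{equation}
\label{eq:Delta}
  \Delta_i:=v_i-v_{i+1}=v_{i+m+1}+1,\qquad 1\leqslant i\leqslant n .
\end{equation}
We first show that
\begin{equation}
\label{eq:U}
  U_p:=\sum_{s\geqslant1}v_{p+sg}\leqslant v_{p+m+1},\qquad p\geqslant1 .
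\end{equation}
Both sides are zero if $p+m+1>n$.
Otherwise, downward induction and \eqref{eq:Delta} give
\begin{align*}
  U_p=v_{p+g}+U_{p+g}&\leqslant v_{p+m+2}+v_{p+2m+3}\\
   &\leqslant v_{p+m+2}+\Delta_{p+m+1}=v_{p+m+1}.
\end{align*}
In particular, $U_p<\Delta_p$ for $p\leqslant n$.

For a string $\bs{w}$ of length at most $n$, padded with zeros, let
$F(\bs{w})=\sum_i w_iv_i$.
We claim that if two different strings $\x,\x'\in\bs{S}_{[K]}(n)$ have a
common output $\y$, then
\begin{equation}
\label{eq:claim}
  0<|F(\x)-F(\x')|<V_m(n+1).
\end{equation}
Given the claim, the strings in $\bs{S}_{[K]}(n)$ with any prescribed
value of $F$ modulo $V_m(n+1)$ form a code, and the largest of these codes
proves the first inequality in \eqref{eq:code}.

Since $K\leqslant d$, no run of $\x$ suffers two deletions.
Move each deletion to the last position of its run.
The output does not change, and each deletion moves to the right by at
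most $K-1$.
Hence $\y=\x\setminus\{p_1,\ldots,p_k\}$, where every $p_j$ ends a run and
$p_{j+1}-p_j\geqslant g\geqslant2$.
Let $c_j=x_{p_j}$.
Define $p'_j,c'_j$ in the same way for $\x'$; the number $k$ is the same,
as it is determined by the length of $\y$.

If $\bs{w}'$ is obtained from $\bs{w}$ by deleting position $p$, then
\[
  F(\bs{w})-F(\bs{w}')=w_pv_p-\sum_{i=p}^n w'_i\Delta_i
  =\sum_{i=p}^n(w_p-w'_i)\Delta_i .
\]
Deleting $p_k,p_{k-1},\ldots,p_1$ in this order, we get
\begin{equation}
  F(\x)-F(\y)=\sum_{j=1}^kT_j,\quad
  T_j=\sum_{i=p_j}^n(c_j-y_{i-j+1})\Delta_i ,
\end{equation}
and likewise $F(\x')-F(\y)=\sum_jT'_j$.
If $p_j\leqslant p'_j$, then
\begin{equation}
\label{eq:diff}
  T_j-T'_j=\sum_{i=p_j}^{p'_j-1}(c_j-y_{i-j+1})\Delta_i
   +\sum_{i=p'_j}^n(c_j-c'_j)\Delta_i .
\end{equation}
Every coefficient in \eqref{eq:diff} is either $0$ or $2c_j-1$.
Thus there is no cancellation in this sum, and
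\begin{equation}
\label{eq:Tbound}
  |T_j-T'_j|\leqslant v_{\min\{p_j,p'_j\}}\qquad\text{for every }j .
\end{equation}

The string $\x$ is determined by $\y$ and the pairs $(p_j,c_j)$, so there
is a least $j$ with $(p_j,c_j)\ne(p'_j,c'_j)$.
We may assume that $p:=p_j\leqslant p'_j$.
For this $j$, the coefficient of $\Delta_p$ in \eqref{eq:diff} is not zero.
This is clear if $p=p'_j$.
If $p<p'_j$, then $p<n$ and position $p+1$ of $\x$ is not deleted, so
$y_{p-j+1}=x_{p+1}\ne x_p=c_j$.
Consequently, $\Delta_p\leqslant|T_j-T'_j|\leqslant v_p$.

The terms with smaller indices cancel.
Those with larger indices contribute at most $U_p$ in absolute value, by
\eqref{eq:Tbound} and because $p_{j+s},p'_{j+s}\geqslant p+sg$.
Therefore
\[
  0<\Delta_p-U_p\leqslant|F(\x)-F(\x')|\leqslant v_p+U_p .
\]
By \eqref{eq:U} and \eqref{eq:rec},
$v_p+U_p\leqslant v_1+v_{m+2}<V_m(n+1)$, which proves \eqref{eq:claim}.

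Finally, for a uniformly random $\x$, the bits $x_i\oplus x_{i+1}$ are
independent and uniform.
We have $\x\in\bs{S}_{[K]}(n)$ if and only if every $K$ consecutive ones
among these bits include a $1$.
These are fewer than $n$ increasing events, each of probability
$1-2^{-K}$, so the second inequality in \eqref{eq:code} follows from the
Harris inequality.
\end{IEEEproof}

\begin{remark}
If the value of $F$ is prescribed instead of its residue, the bound
\eqref{eq:code} loses a factor of at most $n$, and the proof gives a
polynomial-time decoder.
Suppose that the first $j-1$ pairs are known.
Each candidate $(p_j,c_j)$ confines $\sum_{i\geqslant j}T_i$ to an
interval.
Its endpoints are obtained by taking $p_{j+s}=p_j+sg$ and making the later
deleted symbols all $0$ or all $1$.
These intervals are disjoint, since \eqref{eq:Tbound} does not require the
later positions to end runs.
Hence the $j$'th pair can be read off from $F(\x)-F(\y)$.
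\myqed
\end{remark}

\subsection{A Weighted Packing Bound}

The number of outputs depends on the input, so a code might gain by using
strings with few runs.
To limit this gain we use the method of Kulkarni and Kiyavash \cite{kk},
in which each output is weighted by the reciprocal of its own number of
outputs.
We state the bound for both kinds of inputs.

For a string $\x$ of length $n$, define a set of positions $P(\x)$ as
follows.
If $L=\N$, let $P(\x)=\{i<n:x_i\ne x_{i+1}\}$.
If $L$ is as in \eqref{eq:L}, let $P(\x)$ consist of the first positions
of the runs of length greater than $a$.
Put
\begin{equation}
  B(\x)=\sum_{E\subseteq P(\x),\ E\ d\text{-sparse}}\lambda^{-|E|}.
\end{equation}

\begin{lemma}
\label{lem:pack}
Let $\x\in\bs{S}_L(n)$, $n\geqslant2$.
The strings $\x\setminus E$, where $E\subseteq P(\x)$ is $d$-sparse, are
distinct, belong to $\bs{S}_L(n-|E|)$, and satisfy
$B(\x\setminus E)\leqslant B(\x)$.
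Consequently,
\begin{equation}
\label{eq:pack}
  N_{L,d}(n)\leqslant\lambda^{-n}
  \sum_{n'=n-\lceil n/(d+1)\rceil}^{n}\ \sum_{\y\in\bs{S}_L(n')}
  \frac{\lambda^{n'}}{B(\y)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\y=\x\setminus E$.
In the RLL case, $\y$ is obtained by shortening some runs of length
greater than $a$ by one symbol each.
Hence it obeys the constraint and determines $E$.
Moreover, every run of $\y$ longer than $a$ is also such a run in $\x$,
and distances between the beginnings of runs are no larger in $\y$ than
in $\x$.
Thus $B(\y)\leqslant B(\x)$.

Let now $L=\N$ and $E\ne E'$.
Let $p$ be the least element of the symmetric difference, say $p\in E$,
and let $j=|E\cap[p-1]|$.
Symbol number $p-j$ is $x_{p+1}$ in $\x\setminus E$ and $x_p$ in
$\x\setminus E'$, so the outputs differ.
Next, write $y_i=x_{\varphi(i)}$ with $\varphi$ increasing.
For each $i\in P(\y)$ there is a position $\psi(i)\in P(\x)$ with
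$\varphi(i)\leqslant\psi(i)<\varphi(i+1)$.
For $i<i'$ we have
$\psi(i')-\psi(i)\geqslant\varphi(i')-\varphi(i+1)+1\geqslant i'-i$.
So $\psi$ maps the $d$-sparse subsets of $P(\y)$ injectively to those of
$P(\x)$, preserving size, and again $B(\y)\leqslant B(\x)$.

Give each string $\y\in\bs{S}_L(n')$ the weight $\lambda^{n'-n}/B(\y)$.
By the above, the outputs of a codeword $\x$ have total weight at least
$\sum_E\lambda^{-|E|}/B(\x)=1$.
Different codewords have disjoint sets of outputs, and
$|E|\leqslant\lceil n/(d+1)\rceil$, which gives \eqref{eq:pack}.
\end{IEEEproof}
\vspace{2mm}

To use \eqref{eq:pack} we need negative moments of a random partition
function.
We normalize it so that it becomes a martingale, a device familiar from
the study of directed polymers \cite{bolthausen}.

\begin{lemma}
\label{lem:mart}
Let $\zeta_1,\zeta_2,\ldots$ be i.i.d.\ non-negative random variables with
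mean $\theta\in(0,1]$, and let
\[
  Z_r=\sum_{E\subseteq[r],\ E\ m\text{-sparse}}\ \prod_{i\in E}\zeta_i .
\]
Put $\nu=\nu(m,\theta)$ and $\xi_i=\nu+(1-\nu)\zeta_i/\theta$.
Then, for every $q>0$,
\begin{equation}
  \E\big[Z_r^{-q}\big]\leqslant\big(\nu^q\,\E[\xi_1^{-q}]\big)^r .
\end{equation}
\end{lemma}
\begin{IEEEproof}
With the convention $\max\emptyset=-\infty$, define
\[
  M_r=\sum_{E\subseteq[r],\ E\ m\text{-sparse}}
   \nu^{\max\{r,\;m+\max E\}}\prod_{i\in E}\zeta_i .
\]
Then $M_0=1$ and $0<M_r\leqslant\nu^rZ_r$.
Consider the passage from $M_{r-1}$ to $M_r$.
A term with $m+\max E\geqslant r$ does not change, and $r$ cannot be added
to such a set $E$.
Every other term is multiplied by $\nu$, and also gives rise to the term
of $E\cup\{r\}$.
By \eqref{eq:nu}, the combined factor is $\nu+\nu^{m+1}\zeta_r=\xi_r$.
Hence
\[
  M_r=M_{r-1}(1-\pi_r+\pi_r\xi_r),
\]
where $\pi_r\in[0,1]$ is determined by $\zeta_1,\ldots,\zeta_{r-1}$.
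Since $\E[\xi_r]=1$, Jensen's inequality gives
$\E[\xi_r^{-q}]\geqslant1$.
By convexity, for every fixed $\pi\in[0,1]$,
\[
  \E\big[(1-\pi+\pi\xi_r)^{-q}\big]
  \leqslant1-\pi+\pi\E[\xi_r^{-q}]\leqslant\E[\xi_r^{-q}] .
\]
Conditioning on the past and iterating, we obtain
$\E[M_r^{-q}]\leqslant(\E[\xi_1^{-q}])^r$.
It remains to use $Z_r^{-q}\leqslant\nu^{qr}M_r^{-q}$.
\end{IEEEproof}

\subsection{The Capacity for Unconstrained Inputs}

We can now state the main result.

\begin{theorem}
\label{thm:main}
For all integers $1\leqslant K\leqslant d$,
\begin{subequations}
\label{eq:main}
\begin{align}
\label{eq:mainlow}
  C_\N(d)&\geqslant1+\log\nu_{d-K}+\log(1-2^{-K}),\\
\label{eq:mainup}
  C_\N(d)&\leqslant1-\frac{d}{d+1}\log(2-\nu_d).
\end{align}
\end{subequations}
Consequently, as $d\to\infty$,
\begin{equation}
\label{eq:asym}
\begin{aligned}
  C_\N(d)&=1+\log\nu_d+\OO\!\left(\frac{\log^2d}{d^2}\right)\\
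  &=1-\frac{W(d)}{d\ln2}+\OO\!\left(\frac{\log^2d}{d^2}\right).
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The bound \eqref{eq:mainlow} follows from Proposition~\ref{prop:code} and
\eqref{eq:V}.

For $L=\N$, the inner sum in \eqref{eq:pack} equals $\E[1/B(\y)]$, where
$\y$ is uniform on $\{0,1\}^{n'}$.
Here $B(\y)$ is the variable $Z_{n'-1}$ of Lemma~\ref{lem:mart}, with
$m=d$, $\zeta_i=2(y_i\oplus y_{i+1})$ and $\theta=1$.
The variable $\xi_1$ takes the values $\nu_d$ and $2-\nu_d$ with equal
probability, so $\nu_d\E[\xi_1^{-1}]=1/(2-\nu_d)$.
With $t=\lceil n/(d+1)\rceil$, we conclude that
\[
  N_{\N,d}(n)\leqslant(t+1)\,2^n(2-\nu_d)^{-(n-t-1)},
\]
which gives \eqref{eq:mainup}.

By Lemma~\ref{lem:nu}, $\eta=-\ln\nu_d=\OO(d^{-1}\log d)$.
Since $\ln(2-\nu_d)=\eta+\OO(\eta^2)$, the right-hand side of
\eqref{eq:mainup} has the form \eqref{eq:asym}.
So does that of \eqref{eq:mainlow} for $K=\lceil2\log d\rceil$, by
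Lemma~\ref{lem:nu} with $h=K$.
\end{IEEEproof}
\vspace{2mm}

Thus the optimal redundancy per $d$ transmitted symbols is determined to
within $\OO(d^{-1}\log^2d)$ bits, and its expansion begins with
\begin{equation}
\label{eq:red}
  d\big(1-C_\N(d)\big)=\log d-\log\ln d+o(1).
\end{equation}

Let us compare this with earlier work.
Ganesan \cite{ganesan} studied the same separation constraint, allowing
flips and erasures as well, and gave codes with $(3+o(1))\log d$ redundant
bits per $d$ symbols.
Better rates come from the segmented channel of Liu and Mitzenmacher
\cite{liu}, since a $d$-sparse pattern has at most one deletion in each
segment of length $d+1$.
Abroshan, Venkataramanan and Guill\'en i F\`abregas \cite{abroshan}
achieve $\log(d+2)+2$ bits per segment, and Jiao \emph{et al.} \cite{jiao}
save a further $\log(3/2)$ bits (see the survey of results in \cite{li}).
However, every code for this segmented channel needs at least
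$\log d-1-o(1)$ bits per segment \cite[Theorem 1]{abroshan}.
The redundancy \eqref{eq:red} is below this limit by an amount that tends
to infinity.
For isolated bit flips, a saving of about $\log\log d$ bits is achieved by
the convolutional codes of Wyner and Ash \cite{wyner}.
We know of no earlier analog for deletions.

\begin{example}
For $d=1000$ and $K=16$, the bounds \eqref{eq:main} give
$0.9923<C_\N(1000)<0.9925$.
The rates guaranteed by the segmented codes just mentioned are below
$0.989$.
\myqed
\end{example}

\begin{remark}
The relation \eqref{eq:asym} also holds for the insertion channel whose
outputs are all $\bs{z}$ such that $\x=\bs{z}\setminus E$ for some
$d$-sparse $E$.
Indeed, if $\x=\bs{z}\setminus E$ and $\x'=\bs{z}\setminus E'$, then
$\bs{z}\setminus(E\cup E')$ is obtained from each of $\x,\x'$ by
$(d-1)$-sparse deletions.
Conversely, if $\x,\x'$ have a common output $\y$ under $d$-sparse
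deletions, then putting both sets of deleted symbols back into $\y$ gives
a common output of the insertion channel.
Hence, for $d\geqslant2$, the capacity of the latter lies between
$C_\N(d-1)$ and $C_\N(d)$.
\myqed
\end{remark}

\section{Runlength-Limited Inputs}
\label{sec:rll}

In this section $L$ is as in \eqref{eq:L}.
Sparse deletions then cannot remove a run, so the channel is
run-preserving in the terminology of \cite{kv}.
Put
\begin{equation}
\label{eq:theta}
  \theta=\frac{1-\lambda^a}{\lambda}=1-\lambda^b ,
\end{equation}
so that $\theta=1$ if and only if $b=\infty$.

\subsection{A Construction on Runlengths}

Checksums of the runlengths $\ell_1,\ell_2,\ldots$ were used for such
channels in \cite{lev2,paluncic}.
We take the weights from the generalized Zeckendorf representation
\cite{daykin}, which also underlies the enumerative coding of RLL
sequences \cite{tang}.

\begin{lemma}
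\label{lem:zeck}
Let $\mathcal T\subseteq\bs{S}_L(n)$.
Suppose that every string in $\mathcal T$ has at most $r$ runs, and that
any $m+1$ or fewer of its consecutive runs have total length at most $d$.
Then $N_{L,d}(n)\geqslant|\mathcal T|/V_m(r)$.
\end{lemma}
\begin{IEEEproof}
The map $J\mapsto\sum_{j\in J}V_m(j-1)$ is a bijection from the $m$-sparse
subsets of $[r]$ onto $\{0,\ldots,V_m(r)-1\}$.
Indeed, by induction, the sets that omit $r$ take the first $V_m(r-1)$
values, and those that contain $r$ take the next $V_m(r-m-1)$ values.

Let the code consist of the strings in $\mathcal T$ for which
$\sum_j\ell_jV_m(j-1)$ takes its most frequent value modulo $V_m(r)$.
By assumption, a $d$-sparse pattern hits each run at most once, and the
set $J$ of the runs that it hits is $m$-sparse.
No run disappears, so the receiver can compute $\sum_{j\in J}V_m(j-1)$
modulo $V_m(r)$.
This determines $J$, and hence the codeword.
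\end{IEEEproof}

\subsection{The Capacity}

We use the probabilistic description of RLL sequences, as in
\cite[Section II]{kv}.
Let $\sL_1,\sL_2,\ldots$ be i.i.d.\ with $\Pr(\sL_j=\ell)=\lambda^\ell$,
$\ell\in L$, and let $\Sigma_j=\sL_1+\cdots+\sL_j$.
Every vector of runlengths with sum $n$ has probability $\lambda^n$ and
corresponds to two strings.
Since $\sL_1$ has mean $1/\rs$ and an exponentially bounded tail,
Bernstein's inequality provides a constant $c_0>0$ such that, for all
$j\geqslant1$ and $w\geqslant0$,
\begin{equation}
\label{eq:bern}
  \Pr\big(|\Sigma_j-j/\rs|\geqslant w\big)
  \leqslant2e^{-c_0\min\{w^2/j,\,w\}} .
\end{equation}

\begin{theorem}
\label{thm:rll}
Fix $L$ as in \eqref{eq:L}, and let $\epsilon_d=(d^{-1}\log d)^{3/2}$.
As $d\to\infty$,
\begin{subequations}
\begin{align}
\label{eq:rlllow}
  C_L(d)&\geqslant-\log\lambda-\frac{W(\rs d)}{d\ln2}-\OO(\epsilon_d),\\
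\label{eq:rllup}
  C_L(d)&\leqslant-\log\lambda-\frac{W(\theta\rs d)}{d\ln2}+\OO(\epsilon_d).
\end{align}
\end{subequations}
In particular, for $b=\infty$ the two bounds agree up to $\OO(\epsilon_d)$.
\end{theorem}
\begin{IEEEproof}
Let $d$ be large, $n\geqslant d$, and $u=3\sqrt{d\ln d/c_0}$.
By \eqref{eq:bern},
\begin{equation}
\label{eq:dev}
  \Pr\big(|\Sigma_j-j/\rs|\geqslant u\big)\leqslant d^{-8},
  \qquad j\leqslant d .
\end{equation}

\emph{Lower bound.}
Cut the sequence $(\sL_j)$ into blocks of $d$ terms.
Call a block good if all partial sums of the variables $\sL_j-1/\rs$,
taken from the start of the block, are less than $u$ in absolute value.
The first $\lceil n/d\rceil$ blocks are all good with probability at least
$(1-d^{-7})^{\lceil n/d\rceil}$.
On this event, any $j\leqslant d$ consecutive terms in these blocks have
sum at most $j/\rs+3u$, and each term is at most $3u$.

Let $r$ be the largest index with $\Sigma_r\leqslant n-a^2$.
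On the above event, $a^2\leqslant n-\Sigma_r\leqslant4u$.
Every integer that is at least $a^2$ is a sum of terms equal to $a$ or
$a+1$, so we can complete $(\sL_1,\ldots,\sL_r)$, by a fixed rule, to the
runlength vector of a string in $\bs{S}_L(n)$.
Let $\mathcal T$ be the set of strings obtained in this way.
Each of them arises from at most $n$ vectors $(\sL_1,\ldots,\sL_r)$, and
each such vector has probability at most $\lambda^{n-4u}$.
Hence
\[
  |\mathcal T|\geqslant\frac1n(1-d^{-7})^{\lceil n/d\rceil}\lambda^{-n+4u}.
\]
In a string from $\mathcal T$, any $j\leqslant d$ consecutive runs have
total length at most $j/\rs+7u$.
Also, since $r/\rs-u(r/d+1)\leqslant\Sigma_r\leqslant n$, the string has
at most $\rs n(1+\OO(u/d))$ runs.
Lemma~\ref{lem:zeck} with $m+1=\lfloor\rs(d-7u)\rfloor$, together with
\eqref{eq:V}, now gives
\[
  C_L(d)\geqslant-\log\lambda+\rs\big(1+\OO(u/d)\big)\log\nu_m-\OO(d^{-8}).
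\]
Lemma~\ref{lem:nu} with $h=u$ turns this into \eqref{eq:rlllow}.

\emph{Upper bound.}
Let $B_r$ be the value of $B$ at a string with runlengths
$\sL_1,\ldots,\sL_r$.
The inner sum in \eqref{eq:pack} equals
\begin{equation}
\label{eq:inner}
  2\sum_{r=1}^{n}\E\big[\mathbf 1\{\Sigma_r=n'\}/B_r\big].
\end{equation}
Put $R=\lceil\rs(d+u)\rceil$; since $\rs\leqslant1/2$, we have
$R\leqslant d$.
We compare $B_r$ with the variable $Z_r$ of Lemma~\ref{lem:mart}, taking
$m=R$ and $\zeta_j=\lambda^{-1}\mathbf 1\{\sL_j>a\}$.
The mean of $\zeta_j$ is the number $\theta$ in \eqref{eq:theta}.
Let $\eta=-\ln\nu(R,\theta)$, which is of order $d^{-1}\log d$.
The variable $\xi_1-1$ has mean zero and is $\OO(\eta)$, so
$\E[\xi_1^{-3}]=1+\OO(\eta^2)$ and
\begin{equation}
\label{eq:h1}
  \E[Z_r^{-3}]^{1/3}\leqslant e^{-\eta r+\OO(n\eta^2)},\qquad r\leqslant n .
\end{equation}

Call an index $j$ short if $\sL_j+\cdots+\sL_{j+R-1}\leqslant d$.
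By \eqref{eq:dev}, this has probability at most $d^{-8}$.
Now cut the indices into blocks of length $R$, and call a block bad if it
contains a short index.
Let $Y$ be the number of bad blocks among the first $\lceil n/R\rceil$.
If an $R$-sparse set of runs avoids the bad blocks, then the first
positions of these runs form a $d$-sparse set.
Moreover, an $R$-sparse set has at most one element in each bad block.
It follows that
\begin{equation}
\label{eq:comp}
  Z_r\leqslant B_r\,\beta^{Y},\qquad\beta=1+R/\lambda .
\end{equation}
Whether a block is bad depends only on that block and the next one.
The odd-numbered blocks are therefore bad independently of each other, and
so are the even-numbered ones.
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:h2}
  \E[\beta^{3Y}]\leqslant(1+d^{-7}\beta^6)^{\lceil n/R\rceil/2}
  =e^{\OO(n/d^2)} .
\end{equation}

Let $w=|n'-r/\rs|\leqslant n/\rs$.
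By \eqref{eq:bern}, $\Pr(\Sigma_r=n')\leqslant2e^{-c_0\rs w^2/n}$.
H\"older's inequality with three equal exponents, together with
\eqref{eq:h1}--\eqref{eq:h2}, shows that the expectation in
\eqref{eq:inner} is at most
\[
  2\exp\Big(-\frac{c_0\rs w^2}{3n}+\eta\rs w-\eta\rs n'+\OO(n\eta^2)\Big).
\]
The sum of the first two terms in the exponent is at most $\OO(n\eta^2)$,
whatever the value of $w$.
Also, $\eta(n-n')=\OO(\eta n/d)=\OO(n\eta^2)$.
There are $\OO(n^2)$ pairs $(n',r)$, so \eqref{eq:pack} yields
\[
  C_L(d)\leqslant-\log\lambda-\frac{\rs\eta}{\ln2}+\OO(\eta^2).
\]
Lemma~\ref{lem:nu} with $h=u$ gives \eqref{eq:rllup}.
\end{IEEEproof}
\vspace{2mm}

For finite $b$, the main terms of the two bounds differ by at most
$\log(1/\theta)$ bits per $d$ symbols.
This is the gap that is already present in \cite{kv} for a single
deletion; see \eqref{eq:kv} below.

\section{A Fixed Number of Deletions}
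\label{sec:fixed}

For $L$ as in \eqref{eq:L} and fixed $t<a$, the size $D_L(n;t)$ of an
optimal code correcting $t$ arbitrary deletions satisfies
\cite[Section III-A]{kv}
\begin{equation}
\label{eq:kv}
  \frac{S_L(n)}{(\rs n)^t}\lesssim D_L(n;t)
  \lesssim\frac{t!\,S_L(n)}{(\theta\rs n)^t} .
\end{equation}
We describe two situations with separated deletions in which the factor
$t!$ appears in the lower bound too.

As in the proof of \eqref{eq:kv}, it is enough to consider typical
strings.
Let $\kappa=1/2$ if $L=\N$, and let
$\kappa=(1-\lambda^a)\rs=\lambda\theta\rs$ in the RLL case.
Call $\x\in\bs{S}_L(n)$ \emph{regular} if, for every interval
$I\subseteq[n]$, the number of runs that begin in $I$ is within $n^{2/3}$
of $\rs|I|$, and $|P(\x)\cap I|$ is within $n^{2/3}$ of $\kappa|I|$.
Apply \eqref{eq:bern}, which holds for $L=\N$ as well, to the sums
$\Sigma_j$, and in the RLL case apply Hoeffding's inequality to the number
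of $i\leqslant j$ with $\sL_i>a$.
A union bound over $j\leqslant n$ shows that at most
$\lambda^{-n}e^{-\Omega(n^{1/3})}$ strings are not regular.
On the other hand, $S_L(n)\sim2\rs\lambda^{-n}$ by the renewal theorem.
Hence the irregular strings number $o(S_L(n)/n^t)$ for every fixed $t$.

\subsection{Guard Space Proportional to the Block Length}

If $d\sim\delta n$ with $1/t<\delta<1/(t-1)$, then for large $n$ the
channel can delete $t$ symbols, but not more.
Asymptotically, a fraction $\gamma^t$ of all $t$-subsets of $[n]$ are
$d$-sparse, where $\gamma=1-(t-1)\delta$.

\begin{theorem}
\label{thm:lin}
Fix $t\geqslant2$ and $\delta\in\big(\frac1t,\frac1{t-1}\big)$, and let
$n\to\infty$ with $d\sim\delta n$.
Then
\begin{equation}
\label{eq:lin1}
  N_{\N,d}(n)\sim\frac{t!\,2^n}{(\gamma n)^t},
\end{equation}
and, for $L$ as in \eqref{eq:L},
\begin{equation}
\label{eq:lin2}
  \frac{t!\,S_L(n)}{(\gamma\rs n)^t}\lesssim N_{L,d}(n)
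  \lesssim\frac{t!\,S_L(n)}{(\gamma\theta\rs n)^t}.
\end{equation}
The bounds in \eqref{eq:lin2} coincide when $b=\infty$.
\end{theorem}
\begin{IEEEproof}
The number of $m$-sparse $k$-subsets of $[r]$ is $\binom{r-(k-1)m}{k}$ if
$r-(k-1)m\geqslant k$, and zero otherwise.
Hence $V_m(r)\sim(\gamma r)^t/t!$ whenever $m\sim\delta r$.
The lower bound in \eqref{eq:lin1} now follows from
Proposition~\ref{prop:code} with $K=\lceil2\log n\rceil$.
The one in \eqref{eq:lin2} follows from Lemma~\ref{lem:zeck}, applied to
the regular strings with $r=\lfloor\rs n+n^{2/3}\rfloor$ and
$m+1=\lfloor\rs d-n^{2/3}\rfloor$.

For the upper bounds, let $\x$ be a regular codeword.
The $i$'th element of $P(\x)$ is $i/\kappa+\OO(n^{2/3})$.
Thus there is an integer $m'=\kappa d+\OO(n^{2/3})$, independent of $\x$,
such that every $m'$-sparse set of indices selects a $d$-sparse subset of
$P(\x)$.
By Lemma~\ref{lem:pack}, $\x$ has at least
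\[
  \binom{|P(\x)|-(t-1)m'}{t}\sim\frac{(\gamma\kappa n)^t}{t!}
\]
outputs in $\bs{S}_L(n-t)$.
Since $S_L(n-t)\sim\lambda^tS_L(n)$ and the irregular codewords are
negligible, we get
$N_{L,d}(n)\lesssim t!\,\lambda^tS_L(n)/(\gamma\kappa n)^t$.
Substituting the value of $\kappa$ completes the proof.
\end{IEEEproof}

\subsection{Two Deletions and a Logarithmic Guard Space}

For $t=2$, a much shorter guard space suffices to reach the upper bound in
\eqref{eq:kv} itself when $b=\infty$.
Let $N_{L,d}(n;2)$ be the largest size of a code in $\bs{S}_L(n)$ that
corrects all $d$-sparse patterns of at most two deletions.

We need the quaternary Preparata codes of Hammons, Kumar, Calderbank,
Sloane and Sol\'e \cite{hammons}.
For $Q=2^k$, with $k\geqslant3$ odd, such a code is a subgroup
$\mathcal P$ of $\Z_4^Q$ of index $4Q^2$ and minimum Lee distance $6$, and
the coordinates of each of its words sum to zero.

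\begin{theorem}
\label{thm:two}
Fix $L$ as in \eqref{eq:L}.
There exist a constant $A$ and an infinite set of block lengths such that,
as $n\to\infty$ in this set with $A\log n\leqslant d=o(n)$,
\begin{equation}
  \frac{2S_L(n)}{(\rs n)^2}\lesssim N_{L,d}(n;2)
  \lesssim\frac{2S_L(n)}{(\theta\rs n)^2}.
\end{equation}
The two bounds coincide when $b=\infty$.
\end{theorem}
\begin{IEEEproof}
The upper bound is proved as in Theorem~\ref{thm:lin}, with $t=2$ and
$\gamma=1$.

For each $Q$ as above, let $n$ be the largest integer with
$\rs n+n^{2/3}\leqslant2Q$.
Let $\mathcal T$ be the set of regular strings that have no run longer
than $d/2$.
The proportion of strings having such a run is $\OO(n\lambda^{d/2})$, so
$|\mathcal T|\sim S_L(n)$ if $A$ is large enough.
A string $\x\in\mathcal T$ has at most $2Q$ runs.
Pad its runlength vector with zeros, and define $\bs{f}(\x)\in\Z_4^Q$ by
\[
  f_i(\x)=\ell_{2i-1}-\ell_{2i}\pmod4,\qquad i\in[Q].
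\]
The sum of the coordinates of $\bs{f}(\x)$ has the parity of $n$, so
$\bs{f}(\x)$ lies in one of only $2Q^2$ cosets of $\mathcal P$.
Let the code consist of the strings in $\mathcal T$ that are mapped to the
most frequent coset.
Its size is at least $|\mathcal T|/(2Q^2)\sim2S_L(n)/(\rs n)^2$.

Runs $2i-1$ and $2i$ have total length at most $d$, so together they
suffer at most one deletion.
It changes $f_i$ by $-1$ or by $+1$, according to which of the two runs is
hit.
Hence, for an output $\y$, the vector $\bs{f}(\y)-\bs{f}(\x)$ has Lee
weight at most $2$ and identifies the shortened runs.
The receiver recovers this vector by decoding in the coset of
$\mathcal P$.
\end{IEEEproof}

\begin{remark}
The guard space in Theorem~\ref{thm:two} cannot be dropped.
It is noted in \cite{kv} that the upper bound in \eqref{eq:kv} can be
lowered by mixing insertions with deletions, as in \cite{kt}.
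For $t=2$ and $b=\infty$ the argument is as follows.
From a regular codeword, form all strings obtained by shortening one run
of length greater than $a$ and lengthening another run, by one symbol
each.
This gives $(1+o(1))\lambda(\rs n)^2$ elements of $\bs{S}_L(n)$.
If two codewords give the same string, then their runlength vectors
satisfy
$\bs{\ell}-\bs{e}_i+\bs{e}_j=\bs{\ell}'-\bs{e}_{i'}+\bs{e}_{j'}$,
where the $\bs{e}_i$ are unit vectors.
In that case
$\bs{\ell}-\bs{e}_i-\bs{e}_{j'}=\bs{\ell}'-\bs{e}_{i'}-\bs{e}_j$
describes a common output after two deletions.
Hence $D_L(n;2)\lesssim\lambda^{-1}S_L(n)/(\rs n)^2$.

Since $\lambda>1/2$, we conclude the following for $b=\infty$ and the
block lengths of Theorem~\ref{thm:two}.
Excluding a fraction $\OO(n^{-1}\log n)$ of the deletion patterns
increases the size of optimal codes by a factor that is asymptotically at
least $2\lambda>1$.
\myqed
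\end{remark}

\end{document}
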